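# Minimax Rates for the Probability of Necessary Causation with Ordered, Conditionally Independent Potential Outcomes and a Known Design

Claude

*Autonomous unpublished manuscript*

## Abstract

Tian and Wu (2024) estimate the probability of necessary causation (PN) efficiently when the potential outcomes are binary and conditionally independent, provided that the product of two regression errors is $o(n^{-1/2})$. We determine how far the rate condition and the restriction to binary outcomes can be relaxed. We keep ignorability and conditional independence. We also assume a known covariate density and a known propensity score, with the usual boundedness and overlap conditions.

When the outcome regression at every threshold is Hölder smooth in $d$ covariates, we obtain the minimax risk up to constants, uniformly in the number of outcome levels. With smoothness $s$ in both arms and an otherwise unrestricted ordered outcome, the risk is of order
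$$n^{-1/2}+n^{-\frac{s}{s+d}-\frac{s}{2s+d}}.$$
Root-$n$ estimation is therefore possible exactly when $s/d\ge(\sqrt{17}-1)/8$. The threshold is $1/3$ for outcomes in $[0,1]$ with bounded conditional densities, and $1/4$ for binary outcomes. Strictly above each threshold we construct an efficient estimator. If smoothness is replaced by error bounds on preliminary distribution function estimates, the product of the errors must be replaced by their minimum for continuous outcomes, and no estimator avoids this loss in the worst case.

## 1 Introduction

When an exposed person falls ill, a clinician or a court may ask whether the exposure is to blame. The probability of necessary causation (PN) and the probability of sufficient causation (PS) make such questions precise (Pearl, 1999; Tian and Pearl, 2000). Both depend on the joint law of the potential outcomes, so even a randomized experiment does not generally identify them.

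Tian and Wu (2024) develop efficiency theory for PN and PS under either monotonicity or conditional independence of the potential outcomes. Under conditional independence, the numerator of PN is bilinear in the two outcome regressions. Their Theorem 4 therefore uses their Condition 1(b), which requires the product of the two regression errors to be $o_P(n^{-1/2})$, even when the propensity score is known.

Their outcome is binary, but a disease such as stroke, the subject of their application, also has a severity. One may then ask whether an exposed patient would have fared better without the exposure. Bounds and identification for ordinal and continuous outcomes are studied by Lu, Ding and Dasgupta (2018), Zhang et al. (2025) and Chaoge et al. (2026). Even and Josse (2025) estimate comparisons between independent outcomes drawn at the same covariate value, which include the functional considered here. For bilinear functionals of two scalar regressions, the minimax rate with a known design and its threshold $s/d=1/4$ are classical (Bickel and Ritov, 1988; Birgé and Massart, 1995; Robins et al., 2008, 2009). We know of no corresponding result for a growing number of levels or for a continuous outcome.

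An ordered outcome is a family of binary outcomes, one for each threshold. One might expect the binary theory to carry over whenever its assumptions hold uniformly over the thresholds. We show that it does not, and we make three contributions.

1. With a known covariate density and propensity score, we find the minimax risk for every number of levels and every pair of Hölder exponents, with no logarithmic gap.
2. In the same setting, we construct an estimator that attains this risk. A corrected version is efficient strictly inside the root-$n$ region. That region includes smoothness levels at which optimal regression rates are too slow for Condition 1(b).
3. We find the sharp replacement for the error product when only the accuracy of preliminary distribution function estimates is known.

Several of our tools are borrowed. Projection U-statistics and mixtures over random signs come from the classical papers above and from Laurent (1996). The formulation through preliminary estimates is that of Balakrishnan, Kennedy and Wasserman (2023). Hiding informative coincidences among those produced by heavy elements is an idea from closeness testing (Batu et al., 2013; Valiant, 2011). In that literature, Diakonikolas, Kane and Nikishkin (2015) use interval partitions and show that not knowing the reference distribution on an ordered domain changes the testing exponent. The additional difficulty here is that the heavy elements must leave every threshold regression smooth and must stay hidden when nearby data are observed. A Dirichlet prior achieves both.

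Section 2 gives the setup. Section 3 states the minimax bounds and constructs the estimator. Section 4 treats rate robustness and efficiency, Section 5 treats PS, and Section 6 concludes. Proofs are in the Appendix.

## 2 Setup

### 2.1 Notation

We observe $n\ge4$ independent copies of $Z=(X,A,Y)$, with covariates $X\in[0,1]^d$ and a binary cause $A$. The outcome takes values in
$$\mathcal Y_L=\{0,1/L,\dots,1\}\quad(1\le L<\infty),\qquad\text{or}\qquad \mathcal Y_\infty=[0,1].$$
The value $0$ means that the event did not occur. The potential outcomes are $Y^0$ and $Y^1$, and $Y=Y^A$. The target is
$$\beta=\mathbb P(Y^0<Y^1\mid A=1,\ Y>0).$$
For $L=1$, this is exactly the PN of Tian and Wu (2024).

Let $f$ be the density of $X$ and let $e(x)=\mathbb P(A=1\mid X=x)$. Let $P_a^x$ be the law of $Y$ given $X=x$ and $A=a$, with distribution function $F_a(\cdot\mid x)$. We write
$$d\nu=e f\,dx,\qquad w(Z)=\frac{(1-A)e(X)}{1-e(X)},\qquad B(P,P')=\iint 1\{y<y'\}\,P(dy)\,P'(dy').$$
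The sample mean is $\mathbb E_n$. For a model $\mathcal P$, the minimax risk is
$$\mathfrak R_n(\mathcal P)=\inf_{\hat\beta}\sup_{\mathbb P\in\mathcal P}\mathbb E|\hat\beta-\beta|.$$
A dyadic number is one of $1,1/2,1/4,\dots$. Cubes of a dyadic side length always refer to the regular partition of $[0,1]^d$.

### 2.2 Identifiability Assumptions and Models

The following assumptions hold throughout.

**Assumption 1 (Ignorability).** $(Y^0,Y^1)\perp\!\!\!\perp A\mid X$.

**Assumption 2 (Conditional Independence).** $Y^0\perp\!\!\!\perp Y^1\mid X$.

**Assumption 3 (Known Design and Overlap).** The functions $f$ and $e$ are known. For a fixed $\eta\in(0,1/4]$,
$$\eta\le f\le1/\eta,\qquad \eta\le e\le1-\eta,\qquad \mathbb P(Y>0\mid A=1)\ge\eta.$$

**Lemma 1 (Identifiability).** We have $\beta=\theta/\pi$, where
$$\theta=\int B(P_0^x,P_1^x)\,d\nu(x),\qquad \pi=\mathbb P(A=1,Y>0)\ge\eta^2.$$

For $t>0$, a function has Hölder-$t$ norm at most $R$ if two conditions hold. Its partial derivatives up to order $\lceil t\rceil-1$ are bounded by $R$. Those of order $\lceil t\rceil-1$ are Hölder continuous with exponent $t-\lceil t\rceil+1$ and constant $R$.

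Fix $s_0,s_1>0$ and $R\ge1$. We consider two models.

- $\mathcal P_L$ contains the laws with outcomes in $\mathcal Y_L$ such that $x\mapsto F_a(y\mid x)$ has Hölder-$s_a$ norm at most $R$, for every $y$ and $a=0,1$.
- $\mathcal P_{\rm bd}$ contains the laws in $\mathcal P_\infty$ such that every $P_a^x$ has a Lebesgue density bounded by $1/\eta$.

Thus $\mathcal P_L$ imposes on each binary outcome $1\{Y\le y\}$ the usual smoothness condition for a binary regression.

Constants $c,C>0$, and those implicit in $\asymp$, depend only on $(d,s_0,s_1,R,\eta)$. In particular, they do not depend on $n$ or $L$.

## 3 Proposed Method

### 3.1 Minimax Bounds of PN

Put $s=\max(s_0,s_1)$, $r=\min(s_0,s_1)$ and $D=2s+2r+d$. Define
$$\alpha_1=\frac{2s}{2s-r+d},\qquad \alpha_2=\frac{s}{s+d}+\frac{s}{2s+d}.$$

**Theorem 1 (Minimax Rates).** Suppose that Assumptions 1–3 hold.

(a) For every $1\le L\le\infty$, we have $\mathfrak R_n(\mathcal P_L)\asymp n^{-1/2}+\rho_n$, where
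$$\rho_n=\min\left\{L^{d/D}\left[n^2\left(L\wedge n^{s/(s+d)}\right)\right]^{-(s+r)/D},\ \ n^{-\min(\alpha_1,\alpha_2)}\right\}.$$
For $L=\infty$, the first entry is infinite, and the lower bound holds even if every $P_a^x$ is required to have a Lebesgue density.

(b) We have $\mathfrak R_n(\mathcal P_{\rm bd})\asymp n^{-1/2}+\rho_n$, where now $\rho_n=n^{-\alpha_1}$.

For fixed finite $L$, part (a) reduces to the classical rate $n^{-1/2}+n^{-2(s+r)/D}$. The new content is the dependence on $L$ and the exponents $\alpha_1$ and $\alpha_2$.

**Corollary 1 (Root-$n$ Thresholds).** Under Assumptions 1–3, the minimax risk is $O(n^{-1/2})$

(a) over $\mathcal P_L$ with $L$ fixed and finite if and only if $2s+2r\ge d$;

(b) over $\mathcal P_{\rm bd}$ if and only if $2s+r\ge d$;

(c) over $\mathcal P_\infty$ if and only if $2s+r\ge d$ and $s\ge(\sqrt{17}-1)d/8$.

The table summarizes the case $s_0=s_1=s$.

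| Outcome | Exponent below the threshold | Threshold for $s/d$ |
|---|---|---|
| Fixed number of levels | $4s/(4s+d)$ | $1/4$ |
| Bounded conditional densities | $2s/(s+d)$ | $1/3$ |
| Any ordered outcome | $s/(s+d)+s/(2s+d)$ | $(\sqrt{17}-1)/8\approx0.390$ |

For example, take Lipschitz regressions and three covariates. Root-$n$ estimation over $\mathcal P_L$ is possible exactly when $L=O(n^{1/3})$. Beyond that point the risk grows as $L^{3/7}n^{-9/14}$, until it levels off at $n^{-9/20}$.

The rates have the following informal explanation. A perturbation at covariate scale $h$ can be repeated in $K$ separate outcome intervals without increasing the Hölder norm at any threshold. Its effects on PN add up to $Kh^{s+r}$. To detect it, one needs an exposed and an unexposed unit with nearby covariates and with outcomes in the same interval. Without a density bound, uninformative pairs of this kind can arise from local concentrations of mass of size $n^{-s/(s+d)}$. These concentrations are too small to locate from the data, and they produce the exponent $\alpha_2$.

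### 3.2 Proposed Estimator

The estimator splits the comparison $1\{y<y'\}$ into outcome scales and uses a different covariate bandwidth at each scale.

We may assume $s<d/2$. Otherwise, replace each $s_a$ by $s_a\wedge s'$, with $s'<d/2$ so close to $d/2$ that the resulting $\alpha_1$ and $\alpha_2$ exceed $1/2$. The original model is contained in the new one after enlarging $R$.

For $\mathcal P_L$, set $\Lambda=n^{s/(s+d)}$. For $\mathcal P_{\rm bd}$, set $L=\Lambda=\infty$. For real $K\ge1$, define
$$h(K)=\{n^2K^2(K\wedge\Lambda)\}^{-1/D},\qquad b(K)=K\,h(K)^{s+r}.$$
Let $K_*$ solve $Kh(K)^r=1$, and put
$$\bar K=L\wedge K_*,\qquad J=\lfloor\log_2(\bar K\wedge\Lambda)\rfloor.$$
For $0\le j<J$, let $h_j$ be the largest dyadic number not exceeding $h(2^j)$. Let $h_J$ be the largest dyadic number not exceeding $h(\bar K)$.

Let $\Pi_h(x,x')$ be the kernel of the orthogonal projection in $L_2(\nu)$ onto functions that are polynomials of degree at most $\lceil s\rceil-1$ on each cube of side $h$.

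**Algorithm 1.**

*Step 1 (pilot sample).* Set aside the first $n_0$ observations, where $1\le n_0\le n/2$. Let $\mathbb E_m$ denote the mean over the remaining $m=n-n_0$.

*Step 2 (cut points).* Let $H$ be the smallest dyadic number with $H\ge n^{-1/(s+d)}$. Choose an arm $a$ with $s_a=s$. In each cube $Q$ of side $H$ and for $0\le j\le J$, let $T_j$ be the set of outcomes of the first $2^j-1$ pilot units with $X\in Q$ and $A=a$. If there are fewer such units, use all of them. For $\mathcal P_{\rm bd}$, use $T_j=\{i2^{-j}:0<i<2^j\}$ instead. In both cases set $T_{J+1}=[0,1]$.

*Step 3 (outcome scales).* In each $Q$, define
$$k_T(y,y')=1\{y<y',\ [y,y']\cap T\ne\emptyset\},\qquad \Delta_j=k_{T_{j+1}}-k_{T_j}.$$
Then $\sum_{j=0}^J\Delta_j(y,y')=1\{y<y'\}$.

*Step 4 (estimator).* Using the cut points of the cube that contains $X$, let
$$\Gamma_j(Z,Z')=w(Z)\,A'\,\Pi_{h_j}(X,X')\,\Delta_j(Y,Y').$$
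Set
$$\hat\theta=\sum_{j=0}^J\frac1{m(m-1)}\sum_{\substack{i,k>n_0\\ i\ne k}}\Gamma_j(Z_i,Z_k),\qquad \hat\pi=\mathbb E_m[A1\{Y>0\}]\vee\frac{\eta^2}{2},\qquad\hat\beta=\frac{\hat\theta}{\hat\pi}.$$

The leading term of $\hat\theta$ involves
$$\ell(Z)=A\,P_0^X([0,Y))+w(Z)\,P_1^X((Y,1]),$$
which is bounded and has mean $2\theta$.

**Proposition 1 (Linear Expansion).** Suppose that Assumptions 1–3 hold and $s<d/2$. Uniformly over $\mathcal P_L$ or $\mathcal P_{\rm bd}$, with the corresponding $\rho_n$,
$$\mathbb E\left|\hat\theta-\theta-\mathbb E_m(\ell-2\theta)\right|\le C\left\{(n/n_0)^{1/2}\rho_n+n^{-1/2-2r/D}\right\}.$$

With $n_0=\lfloor n/2\rfloor$, the estimator $\hat\beta$ attains the rates in Theorem 1.

## 4 Asymptotic Properties

### 4.1 Limits of Rate Robustness

We now drop smoothness and assume, in the spirit of Condition 1(b), only that preliminary estimates are accurate.

Let $\tilde P_a^x$ be fixed conditional laws on $\mathcal Y_L$, such as estimates from another sample, with distribution functions $\tilde F_a$. For $\varepsilon_0,\varepsilon_1\in(0,1]$, let $\mathcal Q$ contain the laws with outcomes in $\mathcal Y_L$ such that
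$$\mathbb E\sup_y|F_a(y\mid X)-\tilde F_a(y\mid X)|^2\le\varepsilon_a^2,\qquad a=0,1.$$
Define
$$\tilde\beta=\frac{\mathbb E_n\left[A\tilde P_0^X([0,Y))+w(Z)\{\tilde P_1^X((Y,1])-B(\tilde P_0^X,\tilde P_1^X)\}\right]}{\mathbb E_n[A1\{Y>0\}]\vee(\eta^2/2)}.$$
For $L=1$, apart from the floor in the denominator, this is estimator (3) of Tian and Wu (2024) with the true propensity score.

**Theorem 2 (Sharp Rate Condition).** Suppose that Assumptions 1–3 hold, and put
$$\zeta=\min\{\varepsilon_0,\ \varepsilon_1,\ L\varepsilon_0\varepsilon_1\}.$$

(a) For all preliminary laws, $\sup_{\mathcal Q}\mathbb E|\tilde\beta-\beta|\le C(n^{-1/2}+\zeta)$.

(b) For every $L$, $\varepsilon_0$ and $\varepsilon_1$, there are preliminary laws for which $\mathfrak R_n(\mathcal Q)\ge c\zeta-Cn^{-1/2}$. This remains true if $|F_a-\tilde F_a|\le\varepsilon_a$ is required at every $(x,y)$.

The error product thus deteriorates linearly in the number of levels. Once $L\ge1/\max(\varepsilon_0,\varepsilon_1)$, the accuracy of the worse estimate no longer affects $\zeta$. For example, errors of $n^{-1/3}$ satisfy Condition 1(b) at every threshold. For a continuous outcome, they still leave a worst-case minimax risk of order $n^{-1/3}$.

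### 4.2 Asymptotic Normality and Efficiency

Let
$$g(Z)=\ell(Z)-\beta A1\{Y>0\},\qquad\varphi(Z)=\pi^{-1}\left[g(Z)-\mathbb E\{g(Z)\mid X,A\}\right].$$

**Theorem 3 (Efficiency).** Suppose that Assumptions 1–3 hold.

(a) The efficient influence function of $\beta$, in the model with $f,e$ known and unrestricted conditional outcome laws, is $\varphi$.

(b) If $n\rho_n^2\log n\to0$, there is an estimator satisfying
$$\sqrt n(\hat\beta_{\rm eff}-\beta)=\sqrt n\,\mathbb E_n\varphi+o_P(1)$$
uniformly over the corresponding model $\mathcal P_L$ or $\mathcal P_{\rm bd}$. At each fixed law, the limit distribution is $\mathcal N(0,\mathbb E\varphi^2)$.

The condition in (b) holds whenever the relevant inequalities in Corollary 1 are strict. By comparison, the optimal regression rates $n^{-s_a/(2s_a+d)}$ (Stone, 1982) have product $o(n^{-1/2})$ only when $s_0s_1>d^2/4$, which forces $s>d/2$.

For $L=1$, the function $\varphi$ consists of the first two terms of the influence function in Theorem 2(b) of Tian and Wu (2024). Their third term depends on $X$ alone. It is absent here because we assume that $f$ is known, which they do not.

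## 5 Extension to the Probability of Sufficient Causation

Define $\gamma=\mathbb P(Y^0<Y^1\mid A=0,\ Y<1)$. For $L=1$, this is the usual PS.

**Corollary 2 (Bounds of PS).** Replace the last inequality of Assumption 3 by $\mathbb P(Y<1\mid A=0)\ge\eta$. Then Theorems 1–3 and Corollary 1 hold for $\gamma$, with the estimators and influence function computed from $(X,1-A,1-Y)$.

The rates are symmetric in $s_0$ and $s_1$, so PN and PS have the same thresholds.

## 6 Conclusion

Under conditional independence and a known design, efficient estimation of PN extends beyond binary outcomes and beyond the product-rate condition. Theorem 1 gives the exact limit of root-$n$ estimation in Hölder models. Theorem 2 shows that accurate threshold regressions alone do not give such an extension.

The lower bounds remain valid when $f$ and $e$ are unknown, since that only enlarges the model. Algorithm 1 uses both functions, as well as the smoothness exponents. We have not determined the rates with an unknown design, the cost of adapting to unknown smoothness, or whether efficiency is possible exactly at a threshold.

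## Appendix

### Proof of Lemma 1

The event $Y^0<Y^1$ implies $Y^1>0$. Hence $\pi\beta=\mathbb P(A=1,Y^0<Y^1)$. By Assumptions 1 and 2, the conditional probability of this event given $X=x$ is $e(x)B(P_0^x,P_1^x)$. Integrating gives $\theta$. The bound on $\pi$ follows from Assumption 3. ∎

Conversely, any pair of conditional outcome laws is compatible with Assumptions 1 and 2: draw $A$, $Y^0$ and $Y^1$ independently given $X$. We use this fact in all lower bounds.

### Two Auxiliary Lemmas

For a finite signed measure $U$ on $\mathcal Y_L$, let $\|U\|_1$ be its total variation norm. Let $\|U\|_*$ be the supremum of $|U(I)|$ over all intervals $I$, including single points. Then $\|U\|_*\le2\sup_y|U([0,y])|$.

**Lemma 2.** Let $\Delta$ be the indicator of a Borel subset of $\{y<y'\}$ whose horizontal and vertical sections are intervals. Then
$$\left|\iint\Delta\,dU_0\,dU_1\right|\le\min\left\{\|U_0\|_*\|U_1\|_1,\ \|U_0\|_1\|U_1\|_*,\ L\|U_0\|_*\|U_1\|_*\right\},$$
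where the last entry is omitted if $L=\infty$. If $\Delta$ is a sum, with signs, of $k$ indicators of products of intervals, the integral is also at most $k\|U_0\|_*\|U_1\|_*$ in absolute value.

*Proof.* The first two bounds follow by integrating over one variable first. The final assertion is the triangle inequality. For finite $L$, summing over the $L$ positive values of $y'$ writes $\Delta$ on $\mathcal Y_L^2$ as a sum of $L$ indicators of products of intervals. This gives the third bound. ∎

**Lemma 3.** Suppose that $s<d/2$. Then $K_*\ge1$ exists and is unique, and:

(i) $n^2h(K)^d(K\wedge\Lambda)\,b(K)^2=1$;

(ii) $b(K)/K^{(d-s-r)/D}$ is nondecreasing, and $d-s-r>0$;

(iii) $\bar Kh(\bar K)^r\le1$, and $\rho_n=b(\bar K)=\min\{Lh(\bar K)^{s+r},\,h(\bar K)^s\}$.

*Proof.* Part (i) restates the definition of $h(K)$. Part (ii) follows from
$$b(K)=K^{d/D}\{n^2(K\wedge\Lambda)\}^{-(s+r)/D}.$$
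Since $D>3r$, the continuous function $Kh(K)^r$ increases strictly to infinity. It is at most one at $K=1$. This gives $K_*$ and the inequality in (iii).

At $h_*=h(K_*)$ we have $K_*=h_*^{-r}$ and $b(K_*)=h_*^s$. Part (i) becomes
$$\min\{n^2h_*^{2s-r+d},\ n^2\Lambda h_*^{2s+d}\}=1.$$
Therefore $b(K_*)=\max\{n^{-\alpha_1},(n^2\Lambda)^{-s/(2s+d)}\}$. The second entry is $n^{-\alpha_2}$ if $\Lambda=n^{s/(s+d)}$, and zero if $\Lambda=\infty$. As $b$ increases, $b(\bar K)=\rho_n$. The last equality in (iii) follows by considering $\bar K=L$ and $\bar K=K_*$ separately. ∎

### Proof of Proposition 1

*Projections.* The density of $\nu$ lies between $\eta^2$ and $1/\eta$. By equivalence of norms on polynomials of bounded degree,
$$|\Pi_h(x,x')|\le Ch^{-d}\,1\{x,x'\text{ lie in the same cube of side }h\}.\tag{1}$$
Define the signed measures $\bar P_{a,h}^x=\int\Pi_h(x,x')P_a^{x'}\,d\nu(x')$. The projection reproduces polynomials on each cube, and (1) makes it bounded in the supremum norm. Taylor's theorem, applied at each threshold, gives
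$$\|P_a^x-\bar P_{a,h}^x\|_*\le Ch^{s_a},\qquad\|P_a^x-\bar P_{a,h}^x\|_1\le C.\tag{2}$$

Since $r<d/2$, we have $h_j\le n^{-2/D}\le n^{-1/(s+d)}\le H$. Each cube of side $h_j$ therefore lies in one cube $Q$ of Step 2, and the cut points are the same throughout it.

The sections of $k_T$ are half-lines within $[0,1]$, and they grow with $T$. Hence every $\Delta_j$ is an indicator whose sections are intervals. Let $B_j$ be the bilinear form with kernel $\Delta_j$, and set $\theta_j=\int B_j(P_0^x,P_1^x)\,d\nu$. Then $\sum_j\theta_j=\theta$ for every pilot sample.

Condition on the pilot sample. The Hoeffding decomposition of the $j$th summand of $\hat\theta$ is
$$\bar\theta_j+\mathbb E_m(\ell_j-2\bar\theta_j)+V_j.$$
Here $\bar\theta_j$ is the conditional mean of $\Gamma_j$, the degenerate part satisfies $\mathbb EV_j^2\le Cn^{-2}\mathbb E\Gamma_j^2$, and
$$\ell_j(Z)=A\int\Delta_j(y,Y)\,\bar P_{0,h_j}^X(dy)+w(Z)\int\Delta_j(Y,y')\,\bar P_{1,h_j}^X(dy').$$
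We bound the three parts in turn.

*Bias.* With $h=h_j$,
$$\bar\theta_j=\iint\Pi_h(x,x')B_j(P_0^x,P_1^{x'})\,d\nu(x)\,d\nu(x').$$
The projection is symmetric and idempotent. So $\bar\theta_j$ is obtained from $\theta_j$ by projecting the first argument of $B_j$, or the second, or both. Consequently,
$$\theta_j-\bar\theta_j=\int B_j\left(P_0^x-\bar P_{0,h}^x,\ P_1^x-\bar P_{1,h}^x\right)d\nu(x).$$

A finite set $T$ divides $[0,1]$ into at most $2|T|+1$ bins: its points and the connected components of its complement, which we call gaps. The kernel $k_T$ indicates that the bin of $y$ precedes the bin of $y'$. It is therefore a sum of at most $2|T|+1$ indicators of products of intervals.

For $j<J$, Lemma 2 and (2) now give
$$|\theta_j-\bar\theta_j|\le C2^jh_j^{s+r}\le Cb(2^j).$$
For $j=J$, they give
$$|\theta_J-\bar\theta_J|\le C\min\{Lh_J^{s+r},h_J^s\}\le C\rho_n.$$
By Lemma 3(ii), $\sum_{j<J}b(2^j)\le Cb(\bar K)$. The total bias is thus at most $C\rho_n$.

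*Linear part.* Replacing each $\bar P_{a,h_j}^X$ in $\ell_j$ by $P_a^X$ changes $\ell_j$ by at most $Ch_j^r$, by (2). After this replacement, the sum over $j$ equals $\ell$. Since $h_j\le h(2^j)$ for all $j\le J$,
$$\sup_z\Big|\sum_j\ell_j(z)-\ell(z)\Big|\le C\sum_jh_j^r\le Cn^{-2r/D}.$$
The centered sample mean of this difference has expected absolute value at most $Cn^{-1/2-2r/D}$.

*Degenerate part.* We claim that, for $x,x'$ in the same cube $Q$,
$$\mathbb E B_j(P_0^x,P_1^{x'})\le C(n/n_0)2^{-j},\tag{3}$$
where the expectation is over the pilot sample. The kernel $\Delta_j$ vanishes unless both arguments lie in the same gap of $T_j$. In $\mathcal P_{\rm bd}$, each gap has probability at most $2^{-j}/\eta$, which proves (3).

In $\mathcal P_L$, let $a$ be the arm chosen in Step 2, and let $P_Q$ be the law of $Y$ given $A=a$ and $X\in Q$. Applying (1) and (2) at scale $H$ gives
$$P_a^x(I)\le CH^{-d}\int_QP_a^{u}(I)\,du+CH^s\le C\{P_Q(I)+H^s\}\tag{4}$$
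for all $x\in Q$ and all intervals $I$.

Fix $y$, and take $k$ independent draws from $P_Q$ as cut points. Suppose that a further draw lies in the same gap as $y$. Among all $k+1$ draws, it must then be the unique smallest one in $[y,1]$ or the unique largest one in $[0,y)$. By exchangeability, this has probability at most $2/(k+1)$. This bounds the expected $P_Q$-mass of the gap containing $y$, where that gap is empty if $y$ is a cut point.

The number $N_Q$ of available pilot units is binomial, with success probability at least $\eta^2H^d$. Hence $\mathbb E(N_Q+1)^{-1}\le C/(n_0H^d)$. Take $k=N_Q\wedge(2^j-1)$, apply (4), and integrate $y$ against the outcome law of the other arm. The left side of (3) is then at most
$$C\{2^{-j}+(n_0H^d)^{-1}+H^s\}.$$
Since $nH^d\ge\Lambda\ge2^j$ and $H^s\le C/\Lambda$, the claim follows.

By (1) and (3), $\mathbb E\Gamma_j^2\le C(n/n_0)2^{-j}h_j^{-d}$. Therefore
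$$\mathbb E|V_j|\le C(n/n_0)^{1/2}(n^22^jh_j^d)^{-1/2}.$$
By Lemma 3(i), the last factor is at most $Cb(2^j)$ for $j<J$, and at most $Cb(\bar K)$ for $j=J$. Summing over $j$ gives $C(n/n_0)^{1/2}\rho_n$. Adding the three bounds completes the proof. ∎

### A Family of Hard Distributions

One construction supplies the nonparametric lower bounds in Theorems 1 and 2.

Fix $\psi_0\in(0,1/2]$. Let $G\le K$ be powers of two, with $G\ge 1$, and put $M=K/G$. Let $h,H$ be dyadic and let $\delta_0,\delta_1>0$. Assume
$$2K-1\le L,\qquad4h\le H,\qquad nH^d\le G,\qquad K\delta_a\le1/4\quad(a=0,1).\tag{5}$$

*Outcome sites.* We describe an outcome by a site $k\in\{0,\dots,K-1\}$ and a position $z$ with reference law $\tau$.

- If $L<\infty$, let $\tau$ be uniform on $\{0,1\}$, let $Y=(2k+z)/L$, and put $\xi_0(z)=\xi_1(z)=2z-1$.
- If $L=\infty$, let $\tau$ be uniform on $[0,1)$, let $Y=(k+z)/K$, and put $\xi_0(z)=\cos2\pi z$ and $\xi_1(z)=\sin2\pi z$.

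In both cases, $|\xi_a|\le1$ and $\int\xi_a\,d\tau=0$. Moreover,
$$\omega=\iint1\{z<z'\}\xi_0(z)\xi_1(z')\,\tau(dz)\tau(dz')$$
is nonzero: it equals $-1/4$ in the first case and $1/(4\pi)$ in the second. In these trigonometric expressions only, $\pi$ denotes the circle constant. Divide the sites into $G$ groups of $M$ consecutive sites.

*Covariate bumps.* Write $Q(x)$ and $q(x)$ for the cubes of sides $H$ and $h$ that contain $x$. The *core* of $Q$ is the concentric cube of side $H/2$. It is a union of cubes of side $h$.

Fix a smooth function $\phi:[0,1]^d\to[0,1]$ with compact support in $(0,1)^d$ that equals one on $[1/4,3/4]^d$. On each $Q$, let $\Psi$ be the rescaled copy of $\psi_0\phi$. On each cube of side $h$ inside a core, let $\Phi$ be the rescaled copy of $\phi$. Put $\Phi=0$ elsewhere. Then $\Psi=\psi_0$ wherever $\Phi\ne0$, and $\int\Phi^2d\nu\ge c$.

*Priors.* Independently for every cube $Q$ and every group, draw the $M$ weights $W_{k,Q}$ of that group from the Dirichlet distribution with all parameters equal to $1/M$. If $M=1$, the weight is one. Independently, draw uniform signs $\sigma_{k,q}$.

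For $\iota\in\{-1,1\}$, define
$$p_k(x)=\frac1G\left\{\frac{1-\Psi(x)}M+\Psi(x)W_{k,Q(x)}\right\},$$
$$P_a^x(k,dz)=\left\{p_k(x)+\iota^a\delta_a\,\sigma_{k,q(x)}\Phi(x)\xi_a(z)\right\}\tau(dz).\tag{6}$$
Since $p_k\ge1/(2K)$, these are probability laws. Each group has mass $1/G$ in both arms at every $x$. Also $P_1^x(\{0\})\le5/8$, so Assumption 3 holds. The two values of $\iota$ give two priors.

**Lemma 4.** Put $\Theta=K\delta_0\delta_1$. There are constants $c_1,c,C>0$, depending only on $(d,\eta,\psi_0)$, with the following property. If (5) holds and
$$n^2h^dG\,\Theta^2\le c_1,\tag{7}$$
then the minimax risk for $\beta$ over the laws (6) is at least $c\Theta-Cn^{-1/2}$.

*Proof.* Call the product of a cube $Q$ and a group of sites a *block*. There are $GH^{-d}$ blocks, and their parameters are independent under each prior.

*Step 1: separation.* Substitute (6) into $B(P_0^x,P_1^x)$. The terms without signs have the same distribution under both priors. The terms linear in a sign have mean zero. Products of perturbations from different sites vanish because $\int\xi_a\,d\tau=0$. Each site contributes the remaining term $\iota\omega\delta_0\delta_1\Phi(x)^2$. The prior means $\theta_+$ and $\theta_-$ of $\theta$ therefore satisfy
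$$|\theta_+-\theta_-|=2|\omega|\,\Theta\int\Phi^2d\nu\ge c\Theta.\tag{8}$$

Comparisons between different groups contribute the constant $(1-1/G)/2$ to $B(P_0^x,P_1^x)$. The rest of $\theta$ is a sum of independent block contributions, each lying in $[0,\nu(Q)/G^2]$. Under either prior,
$$\operatorname{Var}(\theta)\le CH^d/G^3\le C/n.\tag{9}$$

*Step 2: the likelihood in one block.* Replace the sample size by a Poisson variable with mean $2n$. The data in different blocks are then independent under each mixture.

The number $N$ of observations in a block is Poisson with mean
$$\lambda=2n\,\mathbb P(X\in Q)/G\le CnH^d/G\le C.$$
The joint law of $N$ and the pairs $(X_i,A_i)$ in that block does not depend on the parameters. Condition on these variables, and put
$$u_i=Gp_{k_i}(X_i),\qquad v_i=G\delta_{A_i}\Phi(X_i)\xi_{A_i}(z_i).$$
By (5), $|v_i|\le u_i/2$. With respect to counting measure for the sites and $\tau$ for the positions, the mixture density of $(k_i,z_i)_{i\le N}$ is
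$$\mathcal L_\iota=\mathbb E_{W,\sigma}\prod_{i=1}^N\left(u_i+\iota^{A_i}\sigma_{k_i,q(X_i)}v_i\right).$$
Define
$$S=\mathbb E_W\prod_lu_l,\qquad S_{ij}=\mathbb E_W\prod_{l\ne i,j}u_l.$$
Then $\mathcal L_-\ge2^{-N}S$.

Let $\mathcal C$ be the set of pairs $(i,j)$ such that $A_i=0$, $A_j=1$, and $X_i,X_j$ lie in the same cube of side $h$ inside the core.

Expand $\mathcal L_+-\mathcal L_-$ according to the set $I$ of indices that contribute a factor $v_i$. A term is nonzero only if all its indices lie in the core, every sign $\sigma_{k,q}$ occurs an even number of times, and $\sum_{i\in I}A_i$ is odd. Some sign must then occur an odd number of times in each arm. Hence $I$ contains a pair $(i,j)\in\mathcal C$ with $k_i=k_j$.

For a given pair, the absolute values of all terms that contain it sum to at most
$$2|v_iv_j|\,\mathbb E_W\prod_{l\ne i,j}(u_l+|v_l|)\le(3/2)^NG^2\delta_0\delta_1S_{ij}.$$
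It follows that
$$|\mathcal L_+-\mathcal L_-|\le(3/2)^NG^2\delta_0\delta_1\,\Sigma,\qquad\Sigma=\sum_{(i,j)\in\mathcal C}1\{k_i=k_j\}S_{ij}.\tag{10}$$

*Step 3: the Dirichlet weights hide coincidences.* Suppress the index $Q$. Let $W^{\mathbf t}$ be a monomial in the weights of the block, with total degree $t\le N-2$. The Dirichlet moment formula gives
$$\frac{\mathbb E[W_k^2W^{\mathbf t}]}{\mathbb E[W^{\mathbf t}]}=\frac{(t_k+1/M)(t_k+1+1/M)}{(t+1)(t+2)}\ge\frac1{MN^2}.$$
The product $\prod_{l\ne i,j}u_l$ is a polynomial in the weights with nonnegative coefficients and degree at most $N-2$. If $(i,j)\in\mathcal C$ and $k_i=k_j=k$, then $u_iu_j\ge\psi_0^2W_k^2$. For such a pair, therefore, $S\ge\psi_0^2S_{ij}/(MN^2)$. Summing over at most $N^2$ pairs gives
$$\Sigma\le\psi_0^{-2}MN^4S.\tag{11}$$
Each $u_l$ sums to one over $k_l$, so
$$\sum_{k_1,\dots,k_N}\Sigma=M|\mathcal C|.\tag{12}$$
Square (10), apply (11) to one factor $\Sigma$, and apply (12) to the other. Using $GM=K$, we obtain
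$$\int\frac{(\mathcal L_+-\mathcal L_-)^2}{\mathcal L_-}\le\psi_0^{-2}(9/2)^NN^4G^2\Theta^2|\mathcal C|.$$

*Step 4: combining the blocks.* The bounds on $f$ give $\mathbb E(|\mathcal C|\mid N)\le CN(N-1)(h/H)^d$. Since $\lambda\le C$, we also have $\mathbb E[(9/2)^NN^5(N-1)]\le C\lambda^2$. The $\chi^2$ divergence in one block is therefore at most
$$C\lambda^2G^2\Theta^2(h/H)^d\le Cn^2H^dh^d\Theta^2.$$
By independence of the $GH^{-d}$ blocks, the total divergence satisfies
$$1+\chi^2\le\exp(Cn^2h^dG\Theta^2).$$
For small $c_1$, the total variation distance between the Poissonized mixtures is at most $1/4$.

This distance is the Poisson average of the distances at fixed sample sizes, which are nondecreasing in the sample size. By Chebyshev's inequality, the Poisson size is at least $n$ with probability at least $1/2$. The distance at sample size $n$ is therefore at most $1/2$.

By (8) and (9), any estimator of $\theta$ has average risk under the two priors at least
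$$\tfrac14|\theta_+-\theta_-|-Cn^{-1/2}\ge c\Theta-Cn^{-1/2}.$$
Finally, an estimator $\hat\beta$, which we may take to lie in $[0,1]$, gives the estimator $\hat\beta\,\mathbb E_n[A1\{Y>0\}]$ of $\theta$. Its risk is at most $\mathbb E|\hat\beta-\beta|+n^{-1/2}$. This proves the lemma. ∎

### Proof of Theorem 1

*Upper bounds.* Take $n_0=\lfloor n/2\rfloor$. Proposition 1 gives $\mathbb E|\hat\theta-\theta|\le C(n^{-1/2}+\rho_n)$. Also $\mathbb E|\hat\pi-\pi|\le Cn^{-1/2}$. The result follows from
$$\hat\beta-\beta=\frac{\hat\theta-\theta-\beta(\hat\pi-\pi)}{\hat\pi}\tag{13}$$
and $\hat\pi\ge\eta^2/2$. If $s\ge d/2$, the reduction in Section 3.2 gives the bound $Cn^{-1/2}$.

*The parametric lower bound.* Use a single site. Let $P_1^x=(1+\xi_1/2)\tau$ and $P_0^x=(1+t\xi_0)\tau$, with $t\in\{0,cn^{-1/2}\}$. These laws do not depend on $x$, and they belong to the relevant model.

The denominator $\pi$ does not depend on $t$. The derivative of $B(P_0^x,P_1^x)$ in $t$ is $-3/8$ in the discrete case and $\omega/2$ in the continuous case. The two values of $\beta$ therefore differ by a constant multiple of $n^{-1/2}$. The $\chi^2$ divergence per observation is at most $t^2$. For small $c$, Le Cam's two-point bound gives
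$$\mathfrak R_n\ge cn^{-1/2}.\tag{14}$$

*The nonparametric lower bound.* By (14), we may assume $\rho_n>n^{-1/2}$. This forces $s<d/2$, so Lemma 3 applies. Write $\bar h=h(\bar K)$. Parts (i) and (iii) of that lemma give
$$n\bar h^d\le\frac1{n\rho_n^2}\le1,\qquad\bar K\le\bar h^{-r}\le\bar h^{-s}\le\rho_n^{-1}\le\sqrt n.\tag{15}$$
Choose the parameters as follows:

- $K$ is the largest power of two not exceeding $(\bar K+1)/2$;
- $G$ is the largest power of two not exceeding $K\wedge\Lambda$;
- $H$ is the largest dyadic number with $nH^d\le G$;
- $h$ is the largest dyadic number not exceeding $\bar h/8$;
- $\delta_a=c_0h^{s_a}$, where $c_0\le1/4$ is chosen below.

Then $\bar K/4\le K\le\bar K$ and $2K-1\le L$. By (15), $G\le n$ and $2H>(G/n)^{1/d}\ge\bar h$, so $4h\le H$. Moreover, $K\delta_a\le c_0\bar K\bar h^r\le1/4$. Thus (5) holds.

We next check smoothness. At any fixed threshold, the distribution function of (6) has the form
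$$\text{constant}+G^{-1}c_{Q(x)}\Psi(x)+\delta_ac'_{q(x)}\Phi(x),\qquad|c_Q|,|c'_q|\le1.\tag{16}$$
This holds because complete groups have constant mass, and the sign perturbation integrates to zero over each complete site. If $M=1$, every $c_Q$ is zero.

If $M>1$, then $G>\Lambda/2$. In that case $H\ge cn^{-1/(s+d)}$, and so $G^{-1}\le CH^s\le CH^{s_a}$.

Within each of the two variable terms of (16), the bumps have disjoint supports and vanish near the boundaries of their cubes. By scaling, the two terms have Hölder-$s_a$ norms at most $C\psi_0$ and $Cc_0$. Choose $\psi_0$ small, and then $c_0$ small. Since distribution functions are bounded by $1\le R$, all the laws (6) then belong to $\mathcal P_L$.

For $L=\infty$, these laws have Lebesgue densities. In part (b) we have $\Lambda=\infty$, so $M=1$ and the densities are at most $5/4$. The laws then belong to $\mathcal P_{\rm bd}$.

Finally, $\Theta=c_0^2Kh^{s+r}$ lies between $cc_0^2\rho_n$ and $c_0^2\rho_n$. Lemma 3(i) gives $n^2h^dG\Theta^2\le c_0^4$, so (7) holds after decreasing $c_0$ if necessary. Lemma 4 yields
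$$\mathfrak R_n\ge c\rho_n-Cn^{-1/2}.$$
Together with (14), this gives $\rho_n\le C\mathfrak R_n$, and hence $\mathfrak R_n\ge c(n^{-1/2}+\rho_n)$. ∎

### Proof of Corollary 1

If $s\ge d/2$, all the stated conditions hold and all the risks are of order $n^{-1/2}$. Suppose therefore that $s<d/2$.

For fixed finite $L$, we have $b(1)\le\rho_n\le b(L)$, so $\rho_n$ is of order $n^{-2(s+r)/D}$. This is $O(n^{-1/2})$ exactly when $2s+2r\ge d$.

Next, $\alpha_1\ge1/2$ is equivalent to $2s+r\ge d$. With $u=s/d$, the inequality $\alpha_2\ge1/2$ is equivalent to $4u^2+u-1\ge0$, that is, to $u\ge(\sqrt{17}-1)/8$. Theorem 1 now gives (b) and (c). ∎

### Proof of Theorem 2

(a) The numerator of $\tilde\beta$ is a mean of bounded independent variables. Its expectation is
$$\int\left\{B(\tilde P_0^x,P_1^x)+B(P_0^x,\tilde P_1^x)-B(\tilde P_0^x,\tilde P_1^x)\right\}d\nu=\theta-\int B(P_0^x-\tilde P_0^x,\ P_1^x-\tilde P_1^x)\,d\nu.$$
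By Lemma 2 and the Cauchy–Schwarz inequality, the last integral is at most $4\zeta$ in absolute value. The ratio is handled as in (13).

(b) Let $K=G$ be the largest power of two not exceeding
$$\min\{(L+1)/2,\ 1/\max(\varepsilon_0,\varepsilon_1)\}.$$
Put $\delta_a=\varepsilon_a/4$ and $\psi_0=1/2$. Then $\Theta\ge c\zeta$.

Let both preliminary laws give each site mass $1/K$, with position law $\tau$. Since $M=1$, every law (6) satisfies $|F_a-\tilde F_a|\le\delta_a$ everywhere. No smoothness is required in $\mathcal Q$, so we may choose $H$, and then $h$, small enough for (5) and (7). Lemma 4 gives the result. ∎

### Proof of Theorem 3

(a) With $f$ and $e$ known, the tangent space consists of the square-integrable functions $S(Z)$ with $\mathbb E(S\mid X,A)=0$. Along a submodel with bounded score $S$, bilinearity of $B$ gives
$$\dot\theta=\mathbb E(\ell S),\qquad\dot\pi=\mathbb E[A1\{Y>0\}S].$$
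Thus $\dot\beta=\pi^{-1}\mathbb E(gS)=\mathbb E(\varphi S)$. Since $\varphi$ lies in the tangent space, it is the efficient influence function.

(b) If $s\ge d/2$, first apply the reduction in Section 3.2. The reduced exponents also satisfy $n\rho_n^2\log n\to0$.

Take $n_0=\lfloor n/\log n\rfloor$ for large $n$. Proposition 1 and (13) give, uniformly over the model,
$$\hat\beta-\beta=\pi^{-1}\mathbb E_m(g-\mathbb Eg)+o_P(n^{-1/2}).$$
Let $\bar g(X,A)=\mathbb E(g\mid X,A)$. Explicitly,
$$\bar g(X,A)=\{A+w(Z)\}B(P_0^X,P_1^X)-\beta A\,P_1^X((0,1]).$$

Partition the covariate space into cubes of side comparable to $n^{-1/(2d)}$. Estimate $P_a^x$ by the empirical law $\hat P_a^x$ of the pilot outcomes in arm $a$ and in the cube containing $x$. Use an arbitrary law if there are none. The expected count in each cube and arm tends to infinity. The Dvoretzky–Kiefer–Wolfowitz inequality and the Hölder condition therefore give $\mathbb E\|\hat P_a^x-P_a^x\|_*\to0$, uniformly in $x$ and over the model.

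By Lemma 2,
$$|B(\hat P_0^x,\hat P_1^x)-B(P_0^x,P_1^x)|\le\|\hat P_0^x-P_0^x\|_*+\|\hat P_1^x-P_1^x\|_*.$$
Substitute these estimated laws into the formulas for $\beta$ and $\bar g$, flooring the denominator at $\eta^2/2$. This produces a uniformly bounded function $\hat g(X,A)$ that depends only on the pilot sample and is uniformly consistent for $\bar g$ in $L_2$.

The law $\mathbb P_{X,A}$ is known, so we may define
$$\hat\beta_{\rm eff}=\hat\beta-\hat\pi^{-1}\left(\mathbb E_m\hat g-\int\hat g\,d\mathbb P_{X,A}\right).$$
Conditioning on the pilot sample shows that the expression in parentheses equals $\mathbb E_m(\bar g-\mathbb Eg)+o_P(n^{-1/2})$. Hence
$$\hat\beta_{\rm eff}-\beta=\mathbb E_m\varphi+o_P(n^{-1/2}).$$
Since $n_0/n\to0$ and $\varphi$ is bounded with mean zero, we may replace $\mathbb E_m$ by $\mathbb E_n$. The central limit theorem completes the proof. ∎

### Proof of Corollary 2

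Set $A'=1-A$ and $Y'=1-Y$. The new potential outcomes are $Y'^0=1-Y^1$ and $Y'^1=1-Y^0$. Hence $\gamma$ is the PN of the transformed data, and Assumptions 1–3 hold for those data.

The new distribution functions are one minus left limits of the old ones. Hölder balls are closed under pointwise limits, by the Arzelà–Ascoli theorem. The transformation therefore preserves $\mathcal P_L$ and $\mathcal P_{\rm bd}$, with $s_0$ and $s_1$ exchanged. It also preserves supremum distances between distribution functions, so it preserves $\mathcal Q$, with $\varepsilon_0$ and $\varepsilon_1$ exchanged. The results for PN now apply. ∎
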